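# Minimax risks for regressions with an arbitrary covariance: the ultra-high dimensional phenomenon and Hausdorff content

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse regression with independent Gaussian covariates, the minimax risks of prediction and testing explode once $k\log(p/k)$ exceeds the sample size $n$. The dependence of this phenomenon on the covariance of the design was left open. We determine it, and we replace sparsity by an arbitrary constraint. For every closed parameter set and every noise level $\sigma\ge0$, the minimax prediction error is given by the smallest mesh at which the Hausdorff premeasure with gauge $(\sigma^2+t^2)^{n/2}$ equals the Hausdorff content. The bounds match up to constants in the error and the noise level, and up to a factor $1+\varepsilon$ in $n$, so they identify the exponent of the explosion. They hold for all designs with bounded standardized marginal densities. No characterization by local covering numbers is possible. For testing with unknown variance, we characterize the separation distance for every Gaussian design and every closed cone of alternatives.

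## 1. Introduction

Metric entropy governs minimax estimation as long as the error remains below the noise level. When the number of variables is very large, the best possible error may exceed the noise level by many orders of magnitude. The classical entropy equation then no longer gives the rate. This paper identifies the quantity that replaces it.

### 1.1. Linear regression and statistical problems

We observe
$$\mathbf Y=\mathbf X\theta_0+\sigma\boldsymbol\xi ,$$
where $\boldsymbol\xi\sim\mathcal N(0,I_n)$ is independent of $\mathbf X$. The $n$ rows of $\mathbf X$ are independent copies of a row vector $X\in\mathbb R^p$ with known second moment matrix $\Sigma$. The parameter $\theta_0$ lies in a set $T$. The main example is the set $\Theta[k,p]$ of $k$-sparse vectors. We study two problems.

**(P₁) Testing.** Decide whether $\theta_0=0$, without knowing $\sigma$.

**(P₂) Prediction.** Estimate $\theta_0$ in the norm $\|\theta\|=(\theta^T\Sigma\theta)^{1/2}$.

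### 1.2. Ultra-high dimensionality and the design

Take a Gaussian design with $\Sigma=I_p$, and let $\tau=k\log(ep/k)/n$. Under mild conditions on $k$, Verzelen [22] proved that the squared rates of both problems, normalized by $\sigma^2$, lie between $c\tau e^{c\tau}$ and $C\tau e^{C\tau}$. He called the regime $\tau\gg1$ *ultra-high dimensional*.

His upper bounds hold for all $\Sigma$, but the exploding lower bounds need $\Sigma=I_p$. He asked for the dependence on $\Sigma$ of the prediction risk [22, §3.1.1] and of the separation distance [22, §4.2.2]. He also asked for sharp bounds beyond Gaussian designs [22, §8].

### 1.3. Our contribution and related work

1. **Prediction for every set and every noise level.** Theorem 5.1 characterizes the minimax error by one geometric quantity. It requires no convexity, no boundedness, no condition on $\Sigma$, and no moment of the design beyond the second.
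2. **Testing for every covariance.** Theorem 4.1 shows that there are only two ways of detecting a signal. One is the white noise test. The other exploits a Hausdorff dimension smaller than $n$.
3. **Consequences.** We find the exact exponent of the explosion for a strongly correlated design. For convex sets we recover an entropy formula, valid down to $\sigma=0$. For general sets we show that no such formula exists.

Entropy characterizations go back to Le Cam [11], Birgé [3], and Yang and Barron [25]. Neykov [18] and Prasadan and Neykov [19] obtained them for convex and star-shaped constraints, in the sequence model and for bounded regression classes. In the regression case, the constants are not uniform as the noise vanishes. Lecué and Mendelson [12] and Mendelson [15] treat the low noise regime for convex classes, with upper and lower bounds that match under further assumptions. Jalal et al. [9] give covering bounds for arbitrary priors, with a gap logarithmic in the signal-to-noise ratio. Reeves, Xu and Zadik [20] locate the sharp threshold for binary sparse vectors.

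Fractal dimensions are known to govern asymptotic and almost sure recovery; see Wu and Verdú [24] and Barański, Gutman and Śpiewak [1]. To our knowledge, no finite sample minimax characterization covering all sets and all noise levels was available.

Sparse testing with unknown variance is studied in [8, 23, 5], with matching lower bounds for isotropic or other specific designs. In white noise, a converse to the second moment method for arbitrary alternatives appears in [26, Theorem 2]. It rests on reverse hypercontractivity, as do related results in [13, 17]. Step 3 of Section 8.3 is that argument. On its own, it cannot detect the ultra-high dimensional phenomenon.

We also borrow the energy method for random projections from geometric measure theory [14], a form of Frostman's lemma in the spirit of Howroyd [7], and the affinity bound of Barron and Cover [2].

### 1.4. Organization of the paper

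Section 3 introduces the relevant quantities. Sections 4 and 5 state the results, and Section 6 discusses their limits. Lower bounds are proved in Section 7 and upper bounds in Section 8. Section 9 treats the examples.

## 2. Notations and preliminaries

We identify vectors at distance zero for $\|\cdot\|$, which turns the parameter space into a Euclidean space. Inner products, diameters and closed balls $B(x,t)$ refer to this space. The set $T$ is always closed in it; this holds for $\Theta[k,p]$. The Euclidean norm of $\mathbb R^n$ is $\|\cdot\|_n$. Procedures may be randomized.

For prediction, we assume that for some $\kappa\in(0,1]$,
$$\mathbb E\,e^{-(Xv)^2/2}\le(1+\kappa\|v\|^2)^{-1/2}\qquad\text{for all }v. \tag{H}$$
Centered Gaussian designs satisfy (H) with $\kappa=1$. More generally, suppose that $\mathbb P(|Xv|\le t\|v\|)\le Kt$ for all $t>0$ and $v\neq0$. Then (H) holds with $\kappa=1/(3K^2)$, because
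$$\int_0^1e^{-3as^2/2}\,ds\le\int_0^1(1+as^2)^{-3/2}ds=(1+a)^{-1/2}.$$
This covers all centered log-concave designs.

For $t>0$, put
$$V(x,t)=\frac{\|\mathbf Y-\mathbf Xx\|_n^2}{\sigma^2+t^2}-\|\boldsymbol\xi\|_n^2,\qquad b(t)=\frac12\vee\frac{nt^2}{\sigma^2+t^2}.$$

**Lemma 2.1.** *Assume (H), and let $d=\|x-\theta_0\|$.*

*(a)* $\displaystyle \mathbb E\,e^{-V(x,t)/4}\le\Big(\frac{\sigma^2+t^2}{\sigma^2+\kappa d^2/4}\Big)^{n/2}$.

*(b) If $d\le t$, then $\mathbb P(V(x,t)>32b(t))\le1/8$.*

*(c) If $d\le t$ and the design is Gaussian, then $\mathbb E\,e^{V(x,t)/4}\le e^{b(t)}$.*

*Proof.* Write $s^2=\sigma^2+t^2$ and $D=\mathbf X(\theta_0-x)$. In (a), integration over $\xi_i$ gives the factor
$$\Big(\frac{2s^2}{s^2+\sigma^2}\Big)^{1/2}\exp\Big(-\frac{D_i^2}{4(s^2+\sigma^2)}\Big).$$
Now apply (H) and use $s\ge\sigma$.

Next, $V\le(\|D\|_n^2+2\sigma\boldsymbol\xi^TD)/s^2$. Hence $\mathbb EV_+\le b+2\sqrt b\le4b$, which proves (b). The same bound gives $\mathbb Ee^{V/4}\le\mathbb Ee^{3\|D\|_n^2/(8s^2)}$. For a Gaussian design, the right side is $(1-3a/4)^{-n/2}\le e^{na}$, where $a=d^2/s^2\le1$. ∎

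We use two classical results.

**Reverse hypercontractivity** [4, 16]. Let $W,Z$ be jointly Gaussian, with identity covariances and cross-covariance $I/2$. For nonnegative $f,g$,
$$\mathbb E[f(Z)^2g(W)^2]\ge(\mathbb Ef(Z))^2(\mathbb Eg(W))^2. \tag{2.1}$$

**Minimax theorem for tests** [10]. For a dominated family $\{Q_0\}\cup\mathcal Q$,
$$\inf_\phi\sup_{Q\in\mathcal Q}[Q_0\phi+Q(1-\phi)]=\sup_{Q\in\operatorname{conv}\mathcal Q}\inf_\phi[Q_0\phi+Q(1-\phi)]. \tag{2.2}$$

## 3. Main results

### 3.1. Prediction

#### 3.1.1. Definitions

The minimax error is
$$\mathcal E_n(T,\sigma)=\inf\Big\{t:\ \inf_{\hat\theta}\sup_{\theta_0\in T}\mathbb P(\|\hat\theta-\theta_0\|>t)\le\tfrac14\Big\}.$$
For a real number $m>0$, define the gauge and its Hausdorff premeasure by
$$h(t)=(\sigma^2+t^2)^{m/2},\qquad \mathcal H_r(E)=\inf\Big\{\sum_ih(\operatorname{diam}E_i):\ E\subset\bigcup_iE_i,\ \operatorname{diam}E_i\le r\Big\}.$$
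Covers are finite or countable.

**Definition 3.1.** The *critical radius* of $T$ is
$$\mathfrak r_m(T,\sigma)=\inf\{r>0:\ \mathcal H_r(E)\le h(\operatorname{diam}E)\text{ for every }E\subset T\}\in[0,\infty].$$

Equivalently, it is the smallest mesh at which $\mathcal H_r$ agrees with the content $\mathcal H_\infty$ on all subsets of $T$. Covering sets larger than this radius never lower the cost of a cover.

#### 3.1.2. Results

The table summarizes Section 5, where the precise senses of approximation are given. In its last two rows, $k<n$ are fixed and $p\to\infty$.

| Parameter set and design | Minimax error |
|---|---|
| any closed set | $\mathfrak r_n(T,\sigma)$ |
| convex set with local packing numbers $M(t)$ | solution $t$ of $\log M(t)\asymp nt^2/(\sigma^2+t^2)$ |
| $\Theta[k,p]$, $\Sigma=I_p$ | $\sigma p^{k/(n-k)}$ |
| $\Theta[k,p]$, $k$ even, $\Sigma_{ij}=i\wedge j$ | $\sigma p^{k/(n-k)}$ if $n\le3k$; $\ \sigma p^{k/(2n-4k)}$ if $n\ge3k$ |

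### 3.2. Testing

#### 3.2.1. Definitions

Here the design is Gaussian and $T\ne\{0\}$ is a cone. Let $U=\{u\in T:\|u\|=1\}$, and fix $\alpha,\delta>0$ with $\alpha+\delta<1$.

The separation distance $\rho_n^*(T)$ is the infimum of the $\rho$ for which some test has both of the following properties, for all $\sigma>0$:

- its level is at most $\alpha$;
- its power is at least $1-\delta$ whenever $\theta_0\in T$ and $\|\theta_0\|\ge\rho\sigma$.

For $T=\Theta[k,p]$, this is the quantity $\rho^*_{R,U}[k,\Sigma]$ of [22].

**Definition 3.2.** Let $\varrho(t,m)$ be the supremum of the $\rho>0$ for which some probability measure $\pi$ on $U$ satisfies
$$\iint e^{t(\rho^2\wedge1)\langle u,v\rangle}\,d\pi(u)\,d\pi(v)\le2, \tag{3.1}$$
$$\pi(B(u,s))\le(25s+1/\rho)^m\qquad\text{for all }u\in U,\ s\ge0. \tag{3.2}$$

#### 3.2.2. Results

The separation distance is $\varrho(t,m)$ with $t\asymp n$ and $m\approx n$. Condition (3.1) is the second moment condition of the white noise model. Condition (3.2) says that $\pi$ has dimension at least $m$ down to the resolution $1/\rho$.

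## 4. Hypothesis testing

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$. There are constants $n_0(\alpha,\delta)$ and $C=C(\alpha,\delta,\varepsilon)$ such that, for all $n\ge n_0$, every Gaussian design and every closed cone $T\neq\{0\}$,*
$$\varrho\big(Cn,(1+\varepsilon)n\big)\ \le\ \rho_n^*(T)\ \le\ 7\,\varrho\big(n/C,\ n-2\big).$$

**Remark 4.1 [Origin of the elbow].** For $\rho\le1$, condition (3.2) is void. For $\rho\ge1$, condition (3.1) does not depend on $\rho$. The elbow found in [22] is the passage from the first condition to the second.

**Remark 4.2 [Dependent design].** Testing and prediction need not explode together. Take $k=1$, unit variances, and all correlations equal to $1/2$. Then $|\langle u,v\rangle|\ge1/2$ on $U$. By (7.1) below, $\rho_n^*(T)^2\le C/n$ for large $n$, whatever $p$ is. The prediction error still grows polynomially in $p$, by the argument given in Section 9.1 for $\Sigma=I_p$.

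## 5. Prediction

### 5.1. Arbitrary parameter sets

**Theorem 5.1.** *Assume (H), and let $0<\varepsilon\le1/2$. There is a constant $A=A(\varepsilon,\kappa)$ such that, for all $n,p\ge1$, all $\sigma\ge0$ and every closed set $T$,*
$$\frac1{20A}\,\mathfrak r_{(1+\varepsilon)n}(T,\sigma/A)\ \le\ \mathcal E_n(T,\sigma)\ \le\ A\,\mathfrak r_{(1-\varepsilon)n}(T,A\sigma).$$

**Remark 5.1 [The factor $1+\varepsilon$].** The lower bound fails for $\varepsilon=0$. For $T=\mathbb R^n$, a standard Gaussian design and $\sigma>0$, least squares has finite error. However, the isodiametric inequality gives $\mathfrak r_n(T,\sigma)=\infty$.

### 5.2. Sparse vectors

For a cone, $\mathfrak r_m(T,\sigma)=\sigma\,\mathfrak r_m(T,1)$ when $\sigma>0$. We obtain the risk in expectation studied in [22],
$$\mathcal R_R[k,\Sigma]=\inf_{\hat\theta}\sup_{\theta_0\in\Theta[k,p]}\mathbb E\|\hat\theta-\theta_0\|^2/\sigma^2 .$$

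**Corollary 5.2.** *For every Gaussian design, every $k$ and every $n\ge32/\varepsilon$,*
$$C(\varepsilon)^{-1}\,\mathfrak r_{(1+\varepsilon)n}(\Theta[k,p],1)^2\le\mathcal R_R[k,\Sigma]\le C(\varepsilon)\,\mathfrak r_{(1-\varepsilon)n}(\Theta[k,p],1)^2 .$$

The critical radius can be computed even when restricted condition numbers diverge.

**Proposition 5.3.** *Fix $k<n$, $\sigma>0$ and $\kappa$, and let $p\to\infty$. Then $\mathcal E_n(\Theta[k,p],\sigma)=\sigma p^{\beta+o(1)}$ in the following cases.*

1. *If $\Sigma=I_p$, then $\beta=k/(n-k)$.*
2. *If $\Sigma_{ij}=i\wedge j$ and $k$ is even, then $\beta=k/(n-k)$ for $n\le3k$, and $\beta=k/(2n-4k)$ for $n\ge3k$.*

Thus a random walk design has the same exponent as an independent design up to $n=3k$. For $n\gg k$, its exponent is half as large.

### 5.3. Comparison with metric entropy

Let $M(t)$ be the largest size of a subset of $T$ whose mutual distances lie in $(t,4t]$. Define
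$$e_m=\sup\{t>0:\ \log M(t)\ge mt^2/(\sigma^2+t^2)\},$$
with $\sup\emptyset=0$.

**Proposition 5.4.** *Every set satisfies $\mathfrak r_m(T,\sigma)\le4e_{m/3}$. Every closed convex set also satisfies $\mathfrak r_m(T,\sigma)\ge e_{20m}/20$.*

Local entropy therefore gives the minimax error over convex sets at every noise level, including $\sigma=0$. This fails for general sets, even if entropy is known at all pairs of scales. Let $N_T(R,t)$ be the maximum over $x$ of the number of balls of radius $t$ needed to cover $T\cap B(x,R)$.

**Proposition 5.5.** *For every $n$ and $a\in(0,1)$, there are a standard Gaussian design, a noise level $\sigma>0$ and compact sets $T_2\subset T_1$ such that*
$$N_{T_2}(R,t)\le N_{T_1}(R,t)\le2N_{T_2}(2R,t/2)\qquad\text{for all }0<t\le R,$$
*while $\mathcal E_n(T_1,\sigma)\ge c$ and $\mathcal E_n(T_2,\sigma)\le Ca$. The constants $c,C$ are universal.*

## 6. Discussion

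The results give an intrinsic meaning to ultra-high dimensionality. A prediction problem is ultra-high dimensional when some piece of $T$, much larger than $\sigma$, has dimension above $n$ at all scales down to $\sigma$. Under (H), the law of the design matters only through $\Sigma$ and $\kappa$.

Our procedures are theoretical. They use $\Sigma$, the estimator also uses $\sigma$, and no efficient implementation is claimed. The noise is Gaussian throughout. We do not treat discrete designs, nor the inverse problem for a general $\Sigma$.

## 7. Proofs of the minimax lower bounds

For independent and identically distributed bounded vectors $a,a'$, we have $\mathbb E\langle a,a'\rangle^j=\|\mathbb Ea^{\otimes j}\|^2\ge0$. Consequently,
$$\mathbb Ee^{|\langle a,a'\rangle|}\le2\,\mathbb E\cosh\langle a,a'\rangle\le2\,\mathbb Ee^{\langle a,a'\rangle}. \tag{7.1}$$

In the proofs on testing, we choose coordinates in which $X$ is standard Gaussian.

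### 7.1. Proof of the lower bound in Theorem 4.1

Let $(\rho,\pi)$ satisfy (3.1) and (3.2), with $t=Cn$ and $m=(1+\varepsilon)n$. Put $\gamma=\rho^2/(1+\rho^2)$. As in [23, 22], take $\sigma=1$ under the null. Under the alternative, take $\theta_0=\sqrt\gamma\,u$ with $u\sim\pi$, and $\sigma^2=1-\gamma$.

Under both laws, $\mathbf Y\sim\mathcal N(0,I_n)$. We condition on $\mathbf Y$ and suppose that $S=\|\mathbf Y\|_n^2\in[n/2,2n]$. For $n\ge n_0$, this fails with probability at most $(1-\alpha-\delta)/2$.

With $H_j$ the orthonormal Hermite polynomials, the likelihood ratio of one observation is $\sum_j\gamma^{j/2}H_j(Y)H_j(Xu)$. By Mehler's formula, the conditional second moment of the mixture likelihood ratio is
$$\iint G(\gamma\langle u,v\rangle)\,d\pi\,d\pi,\qquad G(z)=(1-z^2)^{-n/2}e^{Sz/(1+z)}.$$

Fix $x_0\in(0,1/2]$. The inequality $-\log(1-z^2)\le z^2/(1-z^2)$ shows that $G(z)\le1$ for $z\le0$, and that $G(z)\le e^{(2+x_0^{-2})nz}$ for $0\le z\le1-x_0^2$. By (3.1), (7.1) and Jensen's inequality, the region $z\le1-x_0^2$ contributes at most $4^{(2+x_0^{-2})/C}$.

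On the remaining region, $G(z)\le(e/\zeta)^n$, where
$$\zeta^2=1-z=1-\gamma+\gamma\|u-v\|^2/2 .$$
If $\zeta\le x\le1/2$, then $\|u-v\|\le2x$ and $1/\rho\le2x$. By (3.2), the event $\{\zeta\le x\}$ has probability at most $(52x)^m$. Summing over $x=2^{-j}x_0$, this region contributes at most
$$\sum_{j\ge0}\big(2e\cdot52^2\,(2^{-j}x_0)^\varepsilon\big)^n .$$

Choose $x_0$ small, and then $C$ large, so that the second moment is below $1+(1-\alpha-\delta)^2$. The total variation distance between the two laws is then smaller than $1-\alpha-\delta$. Hence $\rho_n^*(T)\ge\rho$. ∎

### 7.2. A Frostman lemma

**Lemma 7.1.** *Let $E$ be compact with diameter $R>0$, and suppose that $\mathcal H_r(E)>h(R)$. There is a probability measure $\pi$ on $E$ such that*
$$\pi(B(x,t))\le2h(10t)/h(R)\qquad\text{for all }x\in E,\ 0<t<r/10 .$$

*Proof.* First suppose that $h(0)>0$. Starting from $\mu=0$, add atoms of mass $h(0)$ at points of $E$, for as long as possible subject to
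$$\mu(B(x,t))\le2h(10t)\qquad(x\in E,\ 0<t\le r/10).$$
The process stops, since finitely many of these balls cover $E$. At that time, every point of $E$ lies in one of these balls with $\mu(B(x,t))>h(10t)$.

Vitali's covering lemma provides disjoint balls $B(x_i,t_i)$ of this kind whose fivefold enlargements cover $E$. Therefore
$$h(R)<\mathcal H_r(E)\le\sum_ih(10t_i)\le\mu(E).$$
We take $\pi=\mu/\mu(E)$.

If $h(0)=0$, the hypothesis also holds for the gauge $(\eta^2+t^2)^{m/2}$ when $\eta$ is small. Take a weak limit point of the resulting measures as $\eta\to0$. ∎

### 7.3. Proof of the lower bound in Theorem 5.1

Let $m=(1+\varepsilon)n$ and $h(t)=(\sigma^2/A^2+t^2)^{m/2}$. Fix $0<r<\mathfrak r_m(T,\sigma/A)$. Some $E\subset T$ satisfies $\mathcal H_r(E)>h(R)$, where $R=\operatorname{diam}E$. Necessarily $r<R<\infty$, and we may replace $E$ by its closure. Put $\Delta=r/(20A)$. We show that $\mathcal E_n(T,\sigma)\ge\Delta$ for all large $A$.

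If $nR^2\le\sigma^2/4$, take two points of $E$ at distance $R$. Their Kullback divergence is at most $1/8$, so their total variation distance is at most $1/4$. At one of them, any estimator errs by more than $\Delta$ with probability at least $3/8$.

From now on $nR^2>\sigma^2/4$, and $\theta_0$ is drawn from the measure $\pi$ of Lemma 7.1.

**Reduction to an energy.** Suppose that $\sigma>0$, and rescale so that $\sigma=1$. Let $p_\theta$ be the density of $\mathbf Y$ given $\mathbf X$. Fix $x_0\in E$, and let $q$ be the density of $\mathcal N(\mathbf Xx_0,(1+R^2)I_n)$. Then
$$p_{\theta_0}/q=(1+R^2)^{n/2}e^{V(x_0,R)/2}.$$
By Lemma 2.1(b), this ratio exceeds $\Lambda=(1+R^2)^{n/2}e^{16b(R)}$ with probability at most $1/8$.

Set $\tilde p_\theta=p_\theta\mathbf 1\{p_\theta\le\Lambda q\}$, so that $\tilde p_\theta\le\sqrt{\Lambda qp_\theta}$. For an estimator $\hat\theta$, put $\Psi=\int_{B(\hat\theta,\Delta)}\tilde p_\theta\,d\pi(\theta)$. By the Cauchy–Schwarz inequality,
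$$\mathbb P(\|\hat\theta-\theta_0\|\le\Delta)\le\frac18+\mathbb E_{\mathbf X}\!\int\Psi\,dy\le\frac18+\Big(\mathbb E_{\mathbf X}\!\int\frac{\Psi^2}q\,dy\Big)^{1/2}.$$
Expand the square, and use $\int\sqrt{p_\theta p_{\theta'}}\,dy=e^{-\|\mathbf X(\theta-\theta')\|_n^2/8}$ together with (H). Writing $d=\|\theta-\theta'\|$, the quantity under the root is at most
$$J=\Lambda\iint_{d\le2\Delta}(1+\kappa d^2/4)^{-n/2}\,d\pi(\theta)\,d\pi(\theta').$$
It suffices to prove that $J\le1/4$. The probability of success is then at most $5/8$.

**Case 1: $R\le1$.** Here $b(R)\le2nR^2$. Lemma 7.1 and the inequality $1+A^2R^2\ge A^{2R^2}$ give
$$\pi(B(\theta,2\Delta))\le2\Big(\frac{1+R^2}{1+A^2R^2}\Big)^{n/2}\le2e^{nR^2/2}A^{-nR^2}.$$
Hence $J\le2(e^{33}/A)^{nR^2}$. Since $nR^2>1/4$, this is at most $1/4$ for large $A$.

**Case 2: $R>1$.** Now $\Lambda\le(e^{17}R)^n$. On $\{d\le2\Delta\}$, the variable $\zeta=(d\vee A^{-1})/R$ is at most $1/A$, and
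$$\Lambda(1+\kappa d^2/4)^{-n/2}\le\Big(\frac{2e^{17}}{\sqrt\kappa\,\zeta}\Big)^n.$$
The event $\{d\le2\Delta,\ \zeta\le x\}$ is empty unless $A^{-1}\le xR$. By Lemma 7.1, its probability is at most $2(11x)^m$. Summing over $x=2^{-j}/A$ gives
$$J\le2\sum_{j\ge0}\big(C(\kappa)(2^{-j}/A)^\varepsilon\big)^n\le1/4$$
for large $A$.

**Case 3: $\sigma=0$.** Now $\pi(B(x,t))\le2(10t/R)^m$. Case 2 therefore applies to this same prior at every noise level $\sigma_1\in(0,R)$.

Condition on any randomization used by $\hat\theta$. By Lusin's theorem, $\hat\theta$ agrees with a continuous estimator $\tilde\theta$ outside an event of noiseless probability $1/20$. Letting $\sigma_1\to0$, Fatou's lemma gives $\mathbb P(\|\tilde\theta-\theta_0\|<\Delta)\le5/8$ at noise zero. Since $5/8+1/20<3/4$, the bound follows. ∎

## 8. Procedures and proofs of the minimax upper bounds

### 8.1. The estimator

Let $m=(1-\varepsilon)n\ge1/2$ and $h(t)=(A^2\sigma^2+t^2)^{m/2}$. Fix $r>\mathfrak r_m(T,A\sigma)$. The following lemma rests on the fact that an optimal cover is also optimal locally.

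**Lemma 8.1.** *There are countably many points $x_i\in T$ and radii $r_i\in(0,r]$ such that $T\subset\bigcup_iB(x_i,r_i)$ and*
$$\sum_{i:\ \|x_i-\theta\|\le R}h(r_i)\le10\,h(4R)\qquad\text{for all }\theta\text{ and all }R\ge r. \tag{8.1}$$

*Proof.* Put $L=r+A\sigma$. Split $T$ into $T_0=T\cap B(0,L)$ and the annuli
$$T_j=\{x\in T:\ 2^{j-1}L<\|x\|\le2^jL\},\qquad j\ge1.$$
Each $\mathcal H_r(T_j)$ is finite. Cover $T_j$ by nonempty subsets $E_i\subset T_j$, with $\operatorname{diam}E_i\le r_i$ and $0<r_i\le r$, so that
$$\sum_ih(r_i)\le\mathcal H_r(T_j)+2^{-j}h(r).$$
Choose a point $x_i\in E_i$.

Consider the sets of the $j$-th cover with $x_i\in B(\theta,R)$. Their union has diameter at most $4R\wedge2^{j+1}L$. These sets could be replaced by any other cover of their union. By near optimality and the choice of $r$, their total cost is at most
$$h(4R\wedge2^{j+1}L)+2^{-j}h(r).$$

Now sum over $j$. The pieces $T_j$ with $2^{j+1}L>4R$ have width greater than $R$, so at most three of them meet $B(\theta,R)$. The others contribute at most $5h(4R)$, since $h(t)\le0.8\,h(2t)$ for $t\ge L$. The error terms add up to at most $2h(4R)$. ∎

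**Definition 8.1.** Let $\hat\imath$ be the first index that minimizes
$$\frac{\|\mathbf Y-\mathbf Xx_i\|_n^2}{\sigma^2+r_i^2}$$
up to an additive error of $1$. Set $\hat\theta=x_{\hat\imath}$.

### 8.2. Proof of the upper bound in Theorem 5.1, and of Corollary 5.2

Choose $i_0$ with $\theta_0\in B(x_{i_0},r_{i_0})$. Write $V_i=V(x_i,r_i)$ and $b=b(r)\in[1/2,n]$. By construction, $V_{\hat\imath}\le V_{i_0}+1$.

Two points of $T$ at distance $d>r$ satisfy $2h(0)\le h(d)$, by the choice of $r$. Therefore
$$nd^2>A^2\sigma^2. \tag{8.2}$$
Set $R_j=2^jA(r\vee\sigma/\sqrt n)$. If $\|\hat\theta-\theta_0\|>Ar$, then (8.2) shows that $\hat\imath$ belongs to one of the shells
$$I_j=\{i:\ R_j/2<\|x_i-\theta_0\|\le R_j\},\qquad j\ge1 .$$

The function $t\mapsto(\sigma^2+t^2)^{n/2}/h(t)$ is nondecreasing. Lemma 2.1(a) and (8.1) thus give
$$\sum_{i\in I_j}\mathbb Ee^{-V_i/4}\le10\,u_j^{-n/2}w_j^{m/2},\qquad u_j=\frac{\sigma^2+\kappa R_j^2/16}{\sigma^2+r^2},\quad w_j=\frac{A^2\sigma^2+16R_j^2}{A^2\sigma^2+r^2}.$$
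For $A^2\ge1024/\kappa$, we have
$$u_j-1\ge\frac{\kappa R_j^2}{32(\sigma^2+r^2)}\ge\frac{\kappa A^24^jb}{32n}. \tag{8.3}$$

If $r\le\sigma$, then $w_j-1\le16R_j^2/(A\sigma)^2\le u_j-1$. If $r>\sigma$, then $w_j\le1024u_j/\kappa$ and $u_j\ge\kappa A^2/64$. In both cases $w_j\le u_j^{1+\varepsilon/2}$ for large $A$. Using (8.3) and Bernoulli's inequality, we obtain
$$\sum_{i\in I_j}\mathbb Ee^{-V_i/4}\le10\,u_j^{-\varepsilon n/4}\le10\,(\kappa A^24^j/32)^{-\varepsilon b/4}. \tag{8.4}$$

By Lemma 2.1(b), $V_{\hat\imath}\le34b$ with probability at least $7/8$. Markov's inequality gives
$$\mathbb P(\|\hat\theta-\theta_0\|>Ar)\le\frac18+10e^{9b}\sum_{j\ge1}(\kappa A^24^j/32)^{-\varepsilon b/4}.$$
Since $b\ge1/2$, this is at most $1/4$ when $A$ is large in terms of $\varepsilon$ and $\kappa$. Letting $r$ decrease to the critical radius proves Theorem 5.1.

The lower bound of Corollary 5.2 follows from Theorem 5.1 and Markov's inequality. For the upper bound, we have $\kappa=1$. The Cauchy–Schwarz inequality, Lemma 2.1(c) and (8.4) give
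$$\mathbb P(\hat\imath\in I_j)\le\Big(\mathbb Ee^{(V_{i_0}+1)/4}\sum_{i\in I_j}\mathbb Ee^{-V_i/4}\Big)^{1/2}\le4e^{b/2}u_j^{-\varepsilon n/8}.$$
For large $A$, (8.3) implies $u_j^{\varepsilon n/16}\ge e^{b/2}$. Since $\varepsilon n\ge32$, it also implies
$$u_j^{\varepsilon n/16}\ge(1+\varepsilon A^24^j/2048)^2\ge16^j.$$
Hence $\mathbb P(\hat\imath\in I_j)\le4\cdot16^{-j}$, and $\mathbb E\|\hat\theta-\theta_0\|^2\le3R_0^2$. A nonzero cone contains pairs of points at every distance, so (8.2) gives $R_0=Ar$. ∎

### 8.3. Proof of the upper bound in Theorem 4.1

Fix $0<\rho<\rho_n^*(T)$, and put $\eta=(\alpha\wedge\delta)/2$. We use only the statistic $(\mathbf X,\mathbf Y/\|\mathbf Y\|_n)$. It has a single null law $Q_0$. Under an alternative, its law depends only on
$$v=\theta_0/\|\theta_0\|\qquad\text{and}\qquad\gamma=\frac{\|\theta_0\|^2}{\|\theta_0\|^2+\sigma^2}\ge\frac{\rho^2\wedge1}2 .$$
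By (2.2), there is a finitely supported prior $\nu$ on the alternatives such that
$$Q_0\phi+Q_\nu(1-\phi)\ge\eta\qquad\text{for every test }\phi. \tag{8.5}$$
Let $\pi$ be the law of $v$ under $\nu$. We build two tests, and show that the alternatives escaping both satisfy Definition 3.2.

**Step 1: a multiscale test.** For $s\in\{2^j/\rho:j\ge0\}$, call $v\in U$ *$s$-heavy* if $\pi(B(v,s))>(6s)^{n-2}$. Let $N_s$ be a maximal set of $s$-heavy points with mutual distances greater than $2s$. Then $|N_s|\le(6s)^{2-n}$, and $N_s$ is empty for $s\ge1/6$.

The first test rejects if, for some $s$ and some $u\in N_s$,
$$\operatorname{dist}(\mathbf Y,\mathbb R\,\mathbf Xu)\le3s\|\mathbf Y\|_n .$$
Under the null, the squared ratio of these two norms has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$. The level is therefore at most
$$\sum_{s<1/6}(6s)^{2-n}(3s)^{n-1}\le2^{2-n}\le\eta/4 .$$

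Suppose that $v$ is $s$-heavy, and choose $u\in N_s$ within $2s$ of $v$. The entries of $\mathbf Y-\|\theta_0\|\mathbf Xu$ have variance at most $5s^2\|\theta_0\|^2$. Those of $\mathbf Y$ have variance at least $\|\theta_0\|^2$. By $\chi^2$ concentration, the test accepts with probability less than $\eta/4$ when $n\ge n_0$.

**Step 2: a white noise test.** Let $G'$ be an independent standard Gaussian vector, and put
$$W=(\mathbf X^T\mathbf Y/\|\mathbf Y\|_n+G')/\sqrt2 .$$
Under the null, $W\sim\mathcal N(0,I)$. Under an alternative, its law given $\mathbf Y$ is
$$\mathcal N\big(\sqrt{\gamma/2}\,\chi v,\ I-\gamma vv^T/2\big),$$
where $\chi^2=\|\mathbf Y\|_n^2/(\|\theta_0\|^2+\sigma^2)$ has $n$ degrees of freedom.

Put $a=\sqrt{\gamma n/2}\,v$ and $P_a=\mathcal N(a,I)$. Since $\mathbb E(\chi-\sqrt n)^2\le2$, convexity shows that the Kullback divergence of the law of $W$ from $P_a$ is at most $1$. For every set $D$, data processing gives
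$$\mathbb P(W\in D)\,\log\frac1{P_a(D)}\le2. \tag{8.6}$$

Let $L(w)=\int e^{\langle a,w\rangle-\|a\|^2/2}\,d\nu$ and $D=\{L\le4/\eta\}$. The second test rejects when $W\notin D$. Its level is at most $\eta/4$.

Let $\mathcal G$ be the set of alternatives under which the two tests both accept with probability at least $\eta/4$. By (8.5), $\nu(\mathcal G)\ge\eta/4$. On $\mathcal G$, Step 1 shows that $v$ is never heavy, and (8.6) gives $P_a(D)\ge\beta:=e^{-8/\eta}$. Set $\nu'=\nu(\cdot\mid\mathcal G)$, and let $\pi'$ be the law of $v$ under $\nu'$.

**Step 3: the energy condition.** Define
$$f(z)=\int e^{\langle a,z\rangle/2-\|a\|^2/8}\,d\nu',\qquad \mathcal I=\iint e^{\langle a,a'\rangle/4}\,d\nu'\,d\nu' .$$
Let $\mathbb E_a$ refer to $W\sim P_a$ and $Z=W/2+\sqrt3\,G''/2$, with $G''$ an independent standard Gaussian vector. Then $\mathbb E_0f(Z)^2=\mathcal I$ and $\int\mathbb E_af(Z)\,d\nu'=\mathcal I$. By (2.1) and Jensen's inequality,
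$$\beta^2\mathcal I^2\le\int\mathbb E_a[f(Z)^2\mathbf 1_D(W)]\,d\nu'\le\frac4\eta\,\mathbb E_0[f(Z)^2L(W)\mathbf 1_D(W)]\le\frac{16}{\eta^2}\,\mathcal I .$$
Thus $\mathcal I\le16/(\eta\beta)^2$. Moreover,
$$|\langle a,a'\rangle|/4\ge n(\rho^2\wedge1)\,|\langle v,v'\rangle|/16 .$$
By (7.1) and Jensen's inequality, $\pi'$ satisfies (3.1) with $\rho/7$ in place of $\rho$ and with $t=n/C$, for every large $C$.

**Step 4: the dimension condition.** A ball $B(u,s)$ of positive $\pi'$-measure is contained in some $B(v,2s)$, where $v$ is never heavy. Our grid contains a scale between $2s$ and $4s\vee\rho^{-1}$. Hence, for $n\ge n_0$,
$$\pi'(B(u,s))\le\frac4\eta\,(24s+6/\rho)^{n-2}\le(25s+7/\rho)^{n-2}.$$
We conclude that $\rho/7\le\varrho(n/C,n-2)$. ∎

## 9. Computation of critical radii

We use the mass distribution principle [6]. If a probability measure $\pi$ on $E$ satisfies $\pi(F)\le\lambda h(\operatorname{diam}F)$ whenever $\operatorname{diam}F\le r$, then $\mathcal H_r(E)\ge1/\lambda$.

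### 9.1. Proof of Proposition 5.3

Here $T=\Theta[k,p]$, and constants may depend on $k$ and $m$. The claimed exponents are continuous in $n$. By Theorem 5.1, it suffices to establish them for $\mathfrak r_m(T,1)$, with real $m>k$ and $m\ne3k$.

**Upper bounds.** For any $\Sigma$, a set $E\subset T$ of diameter $R\ge1$ is covered by $Cp^kR^k$ sets of diameter one. This gives $\mathfrak r_m(T,1)\le Cp^{k/(m-k)}$.

Now let $\Sigma_{ij}=i\wedge j$ and $m>3k$. The map $\theta\mapsto f=\sum_t\theta_t\mathbf 1_{(0,t]}$ is an isometry into $L^2(0,\infty)$. Fix $f_0\in E$, and let $P_0$ consist of $0$ and the jumps of $f_0$.

Given $f\in E$, call its jumps outside $P_0$ *free*. Link each free jump $t$ to the nearest other point that is a jump of $f$ or belongs to $P_0$. Let $d_t$ be the distance to that point. The function $f-f_0$ is constant on an interval of length $d_t$ on each side of $t$. Therefore $|\theta_t|\le2R/\sqrt{d_t}$.

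Round $t$ to the real grid of spacing $2^{\lfloor\log_2d_t\rfloor}/R^2$. This changes $f$ by at most $2$ in norm. We count the possible rounded supports.

- The links, the dyadic scales and the retained points of $P_0$ allow $C(\log p)^k$ choices.
- Following the links leads either to $P_0$ or to a pair of mutually linked free jumps. There are $j\le k/2$ such pairs. Specifying one jump of each pair allows $p^j$ choices.
- Each other rounded jump has $CR^2$ possible positions once its neighbor has been located, because $d_t$ does not increase along links.

Each support spans a space of dimension at most $k$. Hence $E$ is covered by
$$C(\log p)^k\max_{0\le j\le k/2}p^jR^{3k-2j}$$
sets of diameter $C$. The cost of this cover is at most $R^m$ once $R\ge p^{k/(2m-4k)+o(1)}$.

**Lower bounds.** In each case we construct a prior of bounded diameter and a noise level $\sigma\to0$ for which $\mathfrak r_m(T,\sigma)\ge c$. This gives $\mathfrak r_m(T,1)\ge c/\sigma$. For a set of diameter $s$, write $\bar s=s\vee\sigma$, so that $h(s)\ge\bar s^m$. It suffices to make the ratio of its mass to $\bar s^m$ smaller than a prescribed constant, for all $s\le c$.

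For $\Sigma=I_p$, choose one index uniformly in each of $k$ blocks of size $\lfloor p/k\rfloor$. Give these indices independent uniform coefficients in $[1,2]$. A set of diameter $s<1$ has mass at most $Cp^{-k}s^k$. We can therefore take $\sigma=C'p^{-k/(m-k)}$, with $C'$ large.

For the random walk, fix an integer $1\le\ell\le p/(10k)$, and put $t_0=0$. For $1\le i\le k/2$, draw independently:

- $t_{2i-1}$, uniform among the integers of $(2i-1)p/k+[0,p/(4k)]$;
- $t_{2i}-t_{2i-1}$, uniform among the integers of $[\ell,2\ell]$;
- $a_{2i-1}$ and $a_{2i}$, uniform in $[1,2]$.

Let $f$ equal $-a_{2i-1}/\sqrt p$ on $(t_{2i-2},t_{2i-1}]$, equal $a_{2i}/\sqrt\ell$ on $(t_{2i-1},t_{2i}]$, and vanish after $t_k$.

If two such functions are at distance $s\le1/2$, the sets where they are positive differ in measure by at most $s^2\ell$. Their jumps then differ by at most $s^2\ell$, and their coefficients $a_i$ by at most $Cs$. A set of diameter $s$ thus has mass at most
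$$C(\ell/p)^{k/2}s^k(s^2+1/\ell)^k .$$

If $m<3k$, take $\ell\asym p$ and $\sigma=C'p^{-k/(m-k)}$. The ratio is then at most $C(\bar s^{3k-m}+p^{-k}\sigma^{k-m})$. If $m>3k$, take $\sigma=C'p^{-k/(2m-4k)}$ and $\ell=\lceil\sigma^{-2}\rceil$. The ratio is then at most $Cp^{-k/2}\sigma^{2k-m}$. Both bounds are as small as required when $c$ is small and $C'$ is large. ∎

### 9.2. Proof of Proposition 5.4

Let $t>e_{m/3}$. A subset of $T$ with diameter at most $4t$ is covered by $M(t)$ subsets of diameter at most $2t$. Moreover,
$$\log\frac{h(4t)}{h(2t)}\ge\frac{6mt^2}{\sigma^2+16t^2}\ge\frac m3\,\frac{t^2}{\sigma^2+t^2}>\log M(t).$$
Repeated subdivision therefore does not increase the cost, which proves the first claim.

For the second claim, suppose that $\log M(t)\ge20mt^2/(\sigma^2+t^2)$. Let $F$ be a corresponding packing.

If $t\le\sigma$, then $\mathcal H_t(F)\ge M(t)h(0)>h(4t)$. Hence $\mathfrak r_m\ge t$.

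If $t>\sigma$, then $|F|\ge100^m$. By convexity, $T$ contains the set
$$E=\Big\{\frac9{10}\sum_{j\ge0}10^{-j}x_j:\ x_j\in F\Big\},$$
which has diameter at most $4t$. Two points whose digits first differ at index $j$ are more than $10^{-j}t/2$ apart. With independent uniform digits, a set of diameter $s\le t/20$ has mass at most $(2s/t)^{2m}\le(s/(5t))^m$. Thus $\mathcal H_{t/20}(E)\ge(5t)^m>h(4t)$. ∎

### 9.3. Proof of Proposition 5.5

Let $d=3n$ and $p\ge d(2+\log_2(1/a))$. Let $B^d\subset B^p$ be the unit balls of $\mathbb R^d\subset\mathbb R^p$, and let $F\subset B^d$ be a finite $a/2$-net. Set
$$T_1=B^d\cup aB^p,\qquad T_2=F\cup aB^p .$$

For $t\ge a$, the covering inequality follows from the net property. For $t<a$, put $y=2(2R\wedge a)/t\ge2$. Volume comparison gives
$$N_{B^d}(R,t)\le(2y/a)^d\le y^p\le N_{aB^p}(2R,t/2),$$
which proves the inequality in this case too.

We apply Theorem 5.1 with $\varepsilon=1/2$. A set of diameter $s$ occupies a fraction at most $s^d$ of the volume of $B^d$. For $m=d/2$ and noise at most one, this gives $\mathcal H_{1/3}(B^d)\ge3^m>h(2)$. The critical radius of $T_1$ is therefore at least $1/3$.

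For $m=n/2$ and small enough noise, $T_2$ has a cover of mesh $2a$ and cost $h(2a)+|F|h(0)\le h(4a)$. Its critical radius is therefore at most $4a$. ∎
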